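# "ONE MOUTH, MANY BETS" – WHAT AN ANONYMOUS BETTING MARKET CAN PAY FOR GAUSSIAN INFORMATION OF PRIVATELY KNOWN QUALITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A firm that opens a forecasting market to all comers can reach information it could never have located by itself. In exchange, it gives up knowing who is speaking. It cannot see how good a bettor's information is, and it cannot tell whether ten bets come from ten people or from one.

Fang, Stinchcombe and Whinston (2004, 2007) solve the first problem with a market in which the size of a bet reveals the precision of a Gaussian signal. Their 2004 paper asks what such incentives cost and how the cost should be weighed against the benefit. It argues that bettors should be anonymous, but observes that anonymity undermines its simultaneous market, because an agent can profit by betting under several names.

A natural repair is to pay each bet the amount by which it reduces the firm's error. This fails badly. Someone who knows nothing can submit one absurdly high forecast and one absurdly low forecast. Each corrects the other, and her profit is unbounded.

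Most later research on buying information of unknown quality assumes that each agent reports once (Frongillo, Chen and Kash 2015; Hu, Wainwright and Bates 2026; Sim et al. 2026). Sequential market scoring rules can make honest trading an equilibrium, but their rewards depend on the order of arrival (Hanson 2003; Chen et al. 2010). The wagering mechanisms of Lambert et al. (2015) are unaffected by dividing a wager among names, but they are self-financed and so pay nothing in total for information.

Research on false names shows that marginal-contribution payments resist them in auctions with diminishing returns (Yokoo, Sakurai and Matsubara 2004). The example above shows that this does not carry over to information, which can be made up. Some data markets resist the replication of real data (Agarwal, Dahleh and Sarkar 2019; Han et al. 2020). Burnat and Davidson (2026) show that Shapley payments cannot resist all false names, and obtain guarantees when copies can be recognized. Shrinking rewards geometrically in the number of names deters false names (Mazorra and Della Penna 2023), but makes incentives exponentially weak. We know of no simultaneous market that pays marginal contributions and withstands arbitrary fabricated reports under arbitrarily many names.

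We work in the model of Fang et al., extended to $d$ unknowns. The state is Gaussian and is eventually observed. Errors are independent and Gaussian. Agents are risk neutral, and their losses are not capped. We require one honest bet to be a best reply to honest opponents, whatever their number and precisions. We answer three questions.

(1) Which expected rewards can an anonymous market pay?

(2) Can it induce the efficient amount of information, and at what subsidy?

(3) How much more money must bettors put at risk because of anonymity?

Our main result, Proposition 2.1, answers the first question. Expected rewards must not fall with precision, and must not rise when a real signal is divided into independent parts. Every smooth reward schedule that meets these two conditions strictly is paid exactly by some market in which honesty is the unique best reply. Every smooth schedule that meets them weakly can be matched to any accuracy. Both conditions would be needed even if agents could only withhold or divide verifiable data. So among smooth schedules, the power to fabricate and copy information imposes essentially no further restriction.

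For the second question, efficiency under all acquisition costs requires paying each agent her marginal contribution (Proposition 2.2). With one unknown, this is possible if the value of precision has a negative second derivative, and only if it is concave. For quadratic loss we give an explicit market with polynomial payments (Proposition 2.3). Its expected subsidy to $n$ agents of a fixed precision is of order $1/n$. With two or more unknowns, efficiency is still possible under logarithmic loss but is impossible under quadratic loss.

For the third question, take one unknown, quadratic loss and $n$ agents of a fixed precision. In any efficient anonymous market, the standard deviation of a payment is at least $(1-o(1))\sqrt n$ times its mean. Our explicit market attains this bound, while a constant multiple suffices if identities can be checked (Proposition 2.4).

The constructions add to each reward a side bet on whether the pooled forecast is as accurate as it claims to be. The side bet is a martingale, and it is shared by the Shapley (1953) value. Honest agents' shares have mean zero. A cheater's names therefore bear the whole consequence of her reports, although the firm never learns which names are hers. Sim et al. (2026) also take Shapley values of a score, but use them as the reward itself. The severe penalties on rare outcomes in Proposition 2.1 follow Mirrlees (1999).

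Section 2 presents the model and the proofs. Section 3 discusses limitations and open problems.

## 2. Model and Analysis

2.1. **The Model.** A firm wants to forecast $X\sim N(0,I)$ in $\mathbb R^d$, whose realization $x$ is observed later. An informed agent has a positive definite precision matrix $\tau$ and observes $s=x+\varepsilon$, where $\varepsilon\sim N(0,\tau^{-1})$. An uninformed agent has $\tau=0$ and no signal. Given the precisions, $X$ and the errors are independent and have the stated laws. The type $(s,\tau)$ is private. Fang et al. (2004) study $d=1$.

A *bet* is a pair $(r,B)$ of a claimed signal and a positive definite claimed precision. The size of a bet is thus measured in units of precision. Agents move simultaneously, and each may place any finite list of bets under different names. An informed agent is *honest* if she places the single bet $(s,\tau)$. An uninformed agent is honest if she places none.

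Let $S$ be the set of all bets. For $A\subseteq S$, put

$$P_A=I+\sum_{j\in A}B_j,\qquad m_A=P_A^{-1}\sum_{j\in A}B_jr_j,\qquad Z_A=P_A(m_A-x)=-x+\sum_{j\in A}B_j(r_j-x).$$

If everyone is honest, the firm obtains the first best forecast $m_S$, with precision $T=P_S$.

A *market* pays each bet $j$ a net amount $f_j$. This is a common Borel function of that bet, of the unordered list of other bets, and of $x$. We require payments to be integrable when everyone is honest, and also in the conditional expectations below.

**Definition 2.1.** *A market is **false-name-proof** if the following holds for every type and every finite list $t$ of precisions of other agents, who bet honestly: among all finite lists of bets, the honest one maximizes the agent's expected total payment given her signal. It is **strictly false-name-proof** if no other list does so.*

*The market's **schedule** $U(\tau;t)$ is the expected payment to an honest agent of precision $\tau$ facing honest agents $t$, before she sees her signal. Thus $U(0;t)=0$.*

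Honesty is then an equilibrium under any beliefs about the number and precisions of the other agents.

2.2. **Sharing a test among unknown owners.** Let $\phi(z,\sigma)$ be a function of a vector $z$ and a symmetric matrix $\sigma$. We call it a *test* if

$$E\,\phi(z+\xi,\sigma)=\phi(z,\sigma-W)\quad\text{whenever }\xi\sim N(0,W).$$

The function $\exp(\kappa'z-\kappa'\sigma\kappa/2)$ is a test, and so is any mixture of these over a bounded set of $\kappa$. For $d=1$, its derivatives at $\kappa=0$ are tests too. They are the Hermite polynomials, including

$$H_2=z^2-\sigma,\qquad H_4=z^4-6z^2\sigma+3\sigma^2,\qquad H_6=z^6-15z^4\sigma+45z^2\sigma^2-15\sigma^3 .$$

Given an ordering of $S$, consider the change in $\phi(Z_A,P_A)$ when $j$ joins the set $A$ of its predecessors. Let $\mathrm{Sh}_j(\phi)$ be the average of this change over all orderings. The choice of $\phi$ may depend on the claimed precisions, but not on the claimed signals.

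**Lemma 2.2.** *(Shared Test) Let $\phi$ be a test.*

(1) *If bet $j$ is honest, then $\mathrm{Sh}_j(\phi)$ has mean zero given $x$ and all the other bets.*

(2) *If the bets in $J$ are fixed and all others are honest, then*
$$E\Big[\sum_{j\in J}\mathrm{Sh}_j(\phi)\,\Big|\,x\Big]=\phi(Z_J,P_J)-\phi(-x,I).$$

(3) *Suppose the owner of $J$ has posterior $N(m,P^{-1})$, where $P=I+\tau$. Then her expectation of $\phi(Z_J,P_J)$ is $\phi(\mu,-D)$, where*
$$\mu=P_J(m_J-m),\qquad \Delta=P_J-P,\qquad D=P_JP^{-1}P_J-P_J=\Delta+\Delta P^{-1}\Delta .$$

*Proof.* An honest bet $j$ adds $B_j$ to $P_A$ and adds an independent $N(0,B_j)$ vector to $Z_A$. This leaves the conditional mean of $\phi$ unchanged, which proves (1).

The shares of all bets sum to $\phi(Z_S,P_S)-\phi(-x,I)$. Integrating out the honest bets one at a time turns $\phi(Z_S,P_S)$ into $\phi(Z_J,P_J)$. The honest shares have mean zero, so (2) follows.

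For (3), the owner regards $Z_J$ as $N(\mu,P_JP^{-1}P_J)$. ∎

Here $\Delta=\sum_{j\in J}B_j-\tau$ is the amount by which the agent overstates her total precision. A list of at most one bet is honest exactly when $\mu=0$ and $\Delta=0$.

2.3. **The rewards an anonymous market can pay.** A schedule is *monotone* if $U(\tau';t)\ge U(\tau;t)$ whenever $\tau'\succeq\tau$, including $\tau=0$. It is *split-proof* if, for all $t$, all $k\ge2$ and all positive definite $\tau_1,\dots,\tau_k$,

$$\sum_{j=1}^kU(\tau_j;\,t,\tau_{-j})\le U\Big(\sum_{j=1}^k\tau_j;\,t\Big).$$

It is *strictly split-proof* if these inequalities are strict. It is *smooth* if it is Borel and each $U(\cdot;t)$ is twice continuously differentiable on the positive definite matrices.

**Proposition 2.1.** *(Attainable Rewards)*

(1) *The schedule of every false-name-proof market is monotone and split-proof.*

(2) *Let $U$ be smooth, nonnegative and strictly split-proof, with a positive definite gradient in $\tau$. Then $U$ is the schedule of a strictly false-name-proof market.*

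(3) *Let $U$ be smooth, monotone and split-proof, and let $\eta>0$. Then some strictly false-name-proof market has a schedule that is everywhere within $\eta$ of $U$.*

*Proof.* (1) An agent can abstain, so $U\ge0$. An agent of precision $\tau'\succeq\tau\succ0$ can add independent noise of covariance $\tau^{-1}-\tau'^{-1}$ to her signal and claim precision $\tau$. This earns $U(\tau;t)$, so $U$ is monotone.

For signals $s_j$ with independent errors and precisions $\tau_j$ summing to $\tau$, the statistic $\tau^{-1}\sum_j\tau_js_j$ is sufficient for $x$ and has precision $\tau$. An agent of precision $\tau$ can therefore draw $(s_1,\dots,s_k)$ from their conditional law given that this statistic equals her signal. Her $k$ bets then have the law of $k$ honest bets, jointly with $X$. Hence $U$ is split-proof.

(2) *The market.* Fix the list of claimed precisions. Let $U_j=U(B_j;B_{-j})$, and let $G_j$ be the gradient of $U(\cdot;B_{-j})$ at $B_j$. Let $\gamma>0$ be half the smallest eigenvalue among all the $G_j$.

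Let $\nu$ be the uniform distribution on the sphere of radius $\sqrt d$, so that $\int uu'\,d\nu=I$. Let $\nu_j$ be its image under $(G_j-\gamma I)^{1/2}$. For $\lambda>0$, define the positive test

$$\psi(z,\sigma)=\int\exp\big(\sqrt{2\lambda}\,u'z-\lambda u'\sigma u\big)\,d\nu(u),$$

and define $\psi_j$ in the same way from $\nu_j$. The market pays

$$f_j=U_j+\frac1\lambda\Big[1+\gamma-\psi_j(Z_{\{j\}},P_{\{j\}})-\gamma\,\psi(-x,I)-\gamma\,\mathrm{Sh}_j(\psi)\Big].$$

We will choose $\lambda$ as a function of the claimed precisions.

Suppose an agent of type $(s,\tau)$ owns a set $J$ of $k\ge1$ bets, and the other bets are honest with precisions $t$. By Lemma 2.2, she expects

$$\Pi=\sum_{j\in J}U_j+\frac1\lambda\Big[k(1+\gamma)-\sum_{j\in J}E\,\psi_j(Z_{\{j\}},P_{\{j\}})-\gamma(k-1)E\,\psi(-X,I)-\gamma\,\psi(\mu,-D)\Big].\tag{2.1}$$

If she is honest, then $\Pi=U(\tau;t)$ for every $\lambda$. This beats abstaining, since $U(\tau;t)>U(\tau/2;t)\ge0$. It remains to show that, for all large $\lambda$, we have $\Pi<U(\tau;t)$ simultaneously for all types for which $J$ is dishonest.

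*Overstatement is punished.* Fix $\delta>0$, and suppose $\Delta$ has an eigenvalue above $\delta$. Then so does $D\succeq\Delta$. Since $0\prec P^{-1}\preceq I$, we also have $-P_J\preceq D\preceq P_J^2$. Hence $u'Du\ge\delta/2$ on a spherical cap whose $\nu$-measure is at least some $c>0$ that does not depend on the type. By the symmetry of $\nu$,

$$\psi(\mu,-D)=\int\cosh(\sqrt{2\lambda}\,u'\mu)\,e^{\lambda u'Du}\,d\nu\ge c\,e^{\lambda\delta/2}.$$

For large $\lambda$, (2.1) gives $\Pi<0\le U(\tau;t)$ for all such types. We may therefore assume $\Delta\preceq\delta I$, for a $\delta$ of our choosing that depends only on $J$ and the claimed precisions.

*Several bets.* Let $k\ge2$ and $B=\sum_{j\in J}B_j$. By strict split-proofness and continuity, there are $\delta,\alpha>0$ with $B-\delta I\succ0$ and

$$\sum_{j\in J}U_j+\alpha\le U(B-\delta I;t).$$

If $\Delta\preceq\delta I$, then $\tau\succeq B-\delta I$, so the right side is at most $U(\tau;t)$. By (2.1), $\Pi\le\sum_{j\in J}U_j+k(1+\gamma)/\lambda$. This is below $U(\tau;t)$ once $\lambda>k(1+\gamma)/\alpha$.

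*One bet.* Let $J=\{j\}$ and $B=B_j$, and suppress $t$. The symmetric measure $\pi=\nu_j+\gamma\nu$ has mass $1+\gamma$ and satisfies $\int uu'\,d\pi=G_j$. Equation (2.1) becomes

$$\Pi=U(B)-\frac1\lambda\int\Big[\cosh(\sqrt{2\lambda}\,u'\mu)\,e^{\lambda u'Du}-1\Big]d\pi .$$

If $\Delta=0$ and $\mu\ne0$, this is below $U(B)=U(\tau)$.

Next let $\Delta$ be small and nonzero. The function $(e^{\lambda a}-1)/\lambda=\int_0^ae^{\lambda y}dy$ is nondecreasing in both $a$ and $\lambda$. So for fixed $\lambda_0$ and all $\lambda\ge\lambda_0$,

$$U(B)-\Pi\ \ge\ \int\frac{e^{\lambda_0u'\Delta u}-1}{\lambda_0}\,d\pi\ =\ \mathrm{tr}(G_j\Delta)+\frac{\lambda_0}2\int(u'\Delta u)^2d\pi+O(\|\Delta\|^3),$$

where $\|\cdot\|$ is the operator norm. The last integral is a positive definite quadratic form in $\Delta$. On the other hand, $U(B)-U(\tau)=\mathrm{tr}(G_j\Delta)+O(\|\Delta\|^2)$. Choose $\lambda_0$ large, and then $\delta_1>0$ small with $B-\delta_1I\succ0$. We obtain $\Pi<U(\tau)$ whenever $0<\|\Delta\|\le\delta_1$ and $\lambda\ge\lambda_0$.

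Finally, let $\|\Delta\|>\delta_1$. The gradient of $U$ is positive definite and the unit sphere is compact. Hence there are $\delta\in(0,\delta_1)$ and $\alpha>0$ such that

$$U(B-\delta I+\delta_1ww')\ge U(B)+\alpha\quad\text{for all unit vectors }w .$$

If $\Delta\preceq\delta I$, then $\Delta$ has a unit eigenvector $w$ with eigenvalue below $-\delta_1$. Thus $\tau=B-\Delta\succeq B-\delta I+\delta_1ww'$, and $U(\tau)\ge U(B)+\alpha$. But $\Pi\le U(B)+(1+\gamma)/\lambda$, which is smaller for large $\lambda$.

*Choice of $\lambda$.* There are finitely many sets $J$, so some positive integer $\lambda$ works for all of them. Take the least one. It depends symmetrically on the claimed precisions. It is Borel because, for each $J$, the informed types to be deterred form a $\sigma$-compact set on which $U(\tau;t)-\Pi$ is continuous, and the uninformed type adds one more inequality.

(3) Let $g(\tau)=\mathrm{tr}\,\tau/(1+\mathrm{tr}\,\tau)$, and add $\eta\,2^{-|t|}g(\tau)$ to $U$, where $|t|$ is the length of $t$. The added term has a positive definite gradient. It is strictly split-proof, because $g(\tau_j)<g(\sum_i\tau_i)$ and $k\le2^{k-1}$. Now apply (2). ∎

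2.4. **Efficient betting markets.** Let $V(T)$ be the firm's expected payoff from a posterior of precision $T$. Assume that $V$ is twice continuously differentiable with a positive definite gradient. The quadratic payoff $v-p\|\widehat X-x\|^2$, with $p>0$, gives $V=v-p\,\mathrm{tr}\,T^{-1}$. Logarithmic loss gives $V=\frac12\log\det T$ plus a constant. The *marginal-contribution schedule* is

$$M(\tau;t)=V(R+\tau)-V(R),\qquad R=I+\sum_it_i .$$

Suppose that before betting, each agent privately chooses a precision from some set containing $0$, at cost $C_i(\tau_i)$ with $C_i(0)=0$. The agents know these sets and costs, but the firm does not. In a false-name-proof market, honest betting remains optimal after any such choice. So agent $i$ maximizes $U(\tau_i;t)-C_i(\tau_i)$.

Call a schedule, or its market, *efficient* if, for every population and all choice sets and costs, every maximizer of the total surplus $V(I+\sum_i\tau_i)-\sum_iC_i(\tau_i)$ is a Nash equilibrium of this game. Part (1) below is the familiar logic of Vickrey–Clarke–Groves payments (see Green and Laffont 1977; Bergemann and Välimäki 2002).

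**Proposition 2.2.** *(Efficiency)*

(1) *The only efficient schedule is $M$.*

(2) *For $d=1$, an efficient false-name-proof market exists if $V''<0$, and only if $V$ is concave.*

(3) *Under logarithmic loss, one exists for every $d$. Under quadratic loss, one exists if and only if $d=1$.*

*Proof.* (1) Under $M$, an agent's payoff differs from the total surplus by a term she does not control. So $M$ is efficient. Now suppose $U(\tau;t)\ne M(\tau;t)$. Let the others choose between $0$ and their entries of $t$ at no cost. Let the agent choose between $0$ and $\tau$, at a positive cost strictly between $U(\tau;t)$ and $M(\tau;t)$. She strictly prefers the inefficient choice.

(2) Suppose $\nabla V(T+B)\prec\nabla V(T)$ for all $T$ and all $B\succ0$, as holds when $d=1$ and $V''<0$. Then $M(\tau;t)$ falls strictly when an entry is added to $t$. Hence

$$\sum_jM(\tau_j;t,\tau_{-j})<\sum_jM(\tau_j;t,\tau_1,\dots,\tau_{j-1})=M\Big(\sum_j\tau_j;t\Big),\tag{2.2}$$

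and Proposition 2.1(2) applies. Conversely, split-proofness with two parts says that

$$M(\tau_1+\tau_2;t)\le M(\tau_1;t)+M(\tau_2;t).\tag{2.3}$$

For $d=1$ and $\tau_1=\tau_2$, this is midpoint concavity of $V$.

(3) The gradient of $\log\det T$ is $T^{-1}$, so (2.2) holds under logarithmic loss. Quadratic loss with $d=1$ is covered by (2).

For $d\ge2$, we use the known failure of diminishing returns for the trace of the inverse (see Chamon and Ribeiro 2017). Take

$$R=\mathrm{diag}(4,1,\dots,1),\qquad \tau_1=Ke_1e_1',\qquad \tau_2=Kbb',\qquad b=2e_1+e_2 .$$

As $K\to\infty$, adding $Kww'$ to $R$ reduces $\mathrm{tr}\,R^{-1}$ by an amount tending to $w'R^{-2}w/w'R^{-1}w$. This equals $1/4$ for $\tau_1$ and $5/8$ for $\tau_2$. Adding both reveals the first two coordinates in the limit, a reduction of $5/4$. Since $5/4>1/4+5/8$, inequality (2.3) fails for large $K$. By continuity, it still fails when $R-I$, $\tau_1$ and $\tau_2$ are perturbed to be positive definite. Part (1) and Proposition 2.1(1) finish the proof. ∎

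Taking $t$ empty in (2.2) shows that, in these markets, the expected subsidy never exceeds the firm's gain $V(T)-V(I)$. Part (2) also covers some asymmetric losses, a question raised by Fang et al. (2004). For example, different linear penalties on over- and under-prediction give $V=v-cT^{-1/2}$ with $c>0$.

2.5. **An explicit market for quadratic loss.** From now on, $d=1$ and $V=v-p/T$. The market of Proposition 2.1 can involve enormous side bets. We now construct one that uses moderate ones.

Let $\theta(y)=\min(1,3/y)$. For $T\ge1$, put

$$a_1(T)=\frac1{T^2},\qquad a_2(T)=2\int_T^\infty\frac{(y-T)\theta(y)}{y^5}\,dy,\qquad a_3(T)=\frac2{15}\int_T^\infty\frac{(y-T)\theta(y)}{y^6}\,dy .$$

For $T\ge3$, we have $a_2=3/(10T^4)$ and $a_3=1/(75T^5)$. Because $0<\theta\le1$ and $y\ge T$ in the integrals, we always have

$$0<a_2\le\frac1{6T^3},\qquad 0<a_3\le\frac{a_2}{15T}.\tag{2.4}$$

Define the test $\phi_T=\sum_{k=1}^3a_k(T)H_{2k}$, and let $h(T,x)=1/T+\phi_T(x,1)$. With $T=P_S$, the *polynomial market* pays

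$$f_j=p\,\big[h(T-B_j,x)-h(T,x)-\mathrm{Sh}_j(\phi_T)\big].$$

For given claimed precisions, this is a polynomial of degree at most six in $x$ and the claimed signals.

**Proposition 2.3.** *(Polynomial Market) For $d=1$ and quadratic loss, the polynomial market is strictly false-name-proof and efficient. An honest bet has a positive expected payment given $x$ and all other bets, whether or not those bets are honest.*

*Proof.* We first show that $h(\cdot,x)$ is strictly convex for every $x$. Differentiating twice gives $\partial_T^2h=(1-\theta(T))\,w_0+\theta(T)\,w_1$, where

$$w_0=\frac2{T^3}+\frac{6H_2(x,1)}{T^4}=\frac{2T-6+6x^2}{T^4},$$

$$w_1=w_0+\frac{2H_4(x,1)}{T^5}+\frac{2H_6(x,1)}{15T^6}=\frac{2\big[x^6+15x^4(T-1)+45x^2(T-1)^2+15(T-1)^3\big]}{15T^6}.$$

We have $w_1>0$ for $T>1$. The weight on $w_0$ vanishes for $T\le3$, and $w_0\ge0$ for $T\ge3$. This proves strict convexity. Since $h\to0$ as $T\to\infty$, the function $h(\cdot,x)$ is also strictly decreasing. With Lemma 2.2(1), this gives the last claim of the proposition.

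Now let an agent own $J$, possibly empty, and let the others be honest. Then $T=R+\sum_{j\in J}B_j$. By convexity,

$$\sum_{j\in J}\big[h(T-B_j,x)-h(T,x)\big]\le h(R,x)-h(T,x),$$

with equality exactly when $|J|\le1$. Since $\phi_T$ is even in $z$, Lemma 2.2 shows that her expected payment is at most

$$p\,\Big(E[h(R,X)\mid s]-\frac1T-\phi_T(\mu,-D)\Big),$$

again with equality exactly when $|J|\le1$. The first term does not depend on her bets.

Let $T^*=R+\tau$. It suffices to prove that $1/T+\phi_T(\mu,-D)\ge1/T^*$, with equality exactly when $\mu=\Delta=0$. Using $T=T^*+\Delta$, $D=\Delta+\Delta^2/P$ and $P\le T^*$, we get

$$\frac1T+\frac D{T^2}-\frac1{T^*}=\frac{\Delta^2}{T^2}\Big(\frac1P-\frac1{T^*}\Big)\ge0.\tag{2.5}$$

Write $\sigma=-D$. The remaining part, $\phi_T(\mu,\sigma)-D/T^2$, equals

$$a_3\mu^6+(a_2-15a_3\sigma)\mu^4+\big(T^{-2}-6a_2\sigma+45a_3\sigma^2\big)\mu^2+3(a_2-5a_3\sigma)\sigma^2 .$$

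We have $\sigma=P_J-P_J^2/P<T$. By (2.4), all three expressions in parentheses are therefore positive. The sum is positive unless $\mu=\sigma=0$, and $\sigma=-P_J\Delta/P$ vanishes only when $\Delta=0$. So the market is strictly false-name-proof.

Finally, $E\,H_{2k}(X,1)=0$, so $E\,h(R,X)=1/R$. An honest agent thus expects $p(1/R-1/T^*)=M(\tau;t)$. ∎

2.6. **The price of anonymity.** Fix $\tau>0$, and let $n$ honest agents each have precision $\tau$, so that $T=1+n\tau$. In an efficient market each of them expects

$$M_n=\frac{p\tau}{T(T-\tau)} .$$

The expected subsidy is $nM_n\sim p/(n\tau)$, whether or not identities can be checked. The cost of anonymity appears in the risk that bettors bear.

**Proposition 2.4.** *(Money at Risk) Let $d=1$ with quadratic loss. Let $\mathrm{sd}_n$ be the standard deviation of one agent's payment in the population above. As $n\to\infty$:*

(1) *Every efficient false-name-proof market has $\mathrm{sd}_n\ge(1-O(n^{-1/2}))\sqrt n\,M_n$.*

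(2) *The polynomial market has $\mathrm{sd}_n=(1+O(n^{-1}))\sqrt n\,M_n$.*

(3) *If each agent can place at most one bet, there is a market with schedule $M$ in which honesty is a best reply and $\mathrm{sd}_n=O(M_n)$.*

*Proof.* (1) We may assume that $f_1$ has finite variance. Regard it as a function of the independent variables $X,\varepsilon_1,\dots,\varepsilon_n$. Following Hoeffding (1948), define for $k\ge2$

$$F_k=E[f_1\mid X,\varepsilon_1,\varepsilon_k]-E[f_1\mid X,\varepsilon_1]-E[f_1\mid X,\varepsilon_k]+E[f_1\mid X].$$

These are orthogonal projections of $f_1-M_n$ onto mutually orthogonal subspaces. By anonymity, they have equal $L^2$ norms. Therefore $\mathrm{sd}_n\ge\sqrt{n-1}\,\|F_2\|_2$.

Fix $\rho\in(0,1)$. Consider an agent of precision $\tau'=2\tau/(1+\rho)$ who faces $n-2$ honest agents of precision $\tau$. She draws $\zeta\sim N(0,(1-\rho)/(2\tau))$ and places the bets $(s+\zeta,\tau)$ and $(s-\zeta,\tau)$. The resulting profile has the law of $n$ honest bets, except that $\varepsilon_1$ and $\varepsilon_2$ have correlation $\rho$.

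Let $\ell(\varepsilon_1,\varepsilon_2)$ be the density of this law relative to the honest one. The marginals agree, so $E[\ell\mid\varepsilon_1]=E[\ell\mid\varepsilon_2]=1$. A Gaussian integral gives $E\ell^2=1/(1-\rho^2)$. By the Cauchy–Schwarz inequality, each of her two bets earns

$$E[f_1\ell]=M_n+E[F_2(\ell-1)]\ge M_n-\frac{\rho}{\sqrt{1-\rho^2}}\,\|F_2\|_2 .$$

With $R=T-2\tau$, honesty would earn her

$$\frac{p\tau'}{R(R+\tau')}\le\frac{2p\tau}{(1+\rho)R^2}\le\frac{2c_nM_n}{1+\rho},\qquad c_n=\frac{n(n-1)}{(n-2)^2}.$$

Since the deviation is unprofitable,

$$\|F_2\|_2\ge M_n\sqrt{\frac{1-\rho}{1+\rho}}\,\Big(1-\frac{c_n-1}\rho\Big).$$

Take $\rho=n^{-1/2}$ and use $c_n-1=O(1/n)$.

(2) In the polynomial market,

$$\frac{f_1-M_n}p=\sum_{k=1}^3\big[a_k(T-\tau)-a_k(T)\big]H_{2k}(X,1)-\sum_{k=1}^3a_k(T)\,\mathrm{Sh}_1(H_{2k}).$$

The first sum has $L^2$ norm $O(T^{-3})$. With $z_j=\tau\varepsilon_j$,

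$$\mathrm{Sh}_1(H_2)=z_1^2-\tau-2Xz_1+z_1\sum_{j\ne1}z_j ,$$

whose squared norm is $(n+1)\tau^2+4\tau$.

For $k=2,3$, note that $Z_A\sim N(0,P_A)$, so $E\,H_{2k}(Z_A,P_A)^2=(2k)!\,P_A^{2k}$. The change when bet $1$ joins $A$ is a martingale increment. Its squared norm is therefore $(2k)!\,[(P_A+\tau)^{2k}-P_A^{2k}]=O(T^{2k-1})$. The share $\mathrm{Sh}_1(H_{2k})$ is an average of such increments, and $a_k(T)=O(T^{-k-2})$. These two terms thus have norm $O(T^{-5/2})$. Hence $\mathrm{sd}_n=p\tau\sqrt n\,T^{-2}(1+O(1/n))$, as claimed.

(3) Pay $f_j=M(B_j;B_{-j})-pT^{-2}H_2(Z_{\{j\}},P_{\{j\}})$. By Lemma 2.2(3), a single bet earns $p\,[1/R-1/T-(\mu^2+D)/T^2]$ in expectation. By (2.5), this is at most the honest payoff $p(1/R-1/T^*)\ge0$. Under honesty, $\mathrm{sd}_n=\sqrt2\,p(1+\tau)/T^2=O(M_n)$. ∎

The lower bound has a simple reading. Any two names might belong to one person, so every pair of bettors must be tied by a side bet about as large as their reward. Each bettor carries $n-1$ uncorrelated bets of this kind.

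## 3. Conclusion and Future Research

In the Gaussian model with risk-neutral agents, a firm can buy information from strangers on almost the same expected terms as if it could inspect that information. A smooth reward schedule can be paid, to any accuracy, exactly when agents would not gain by withholding or dividing real data. With one unknown and quadratic loss, the efficient rewards can be paid exactly. Anonymity then leaves the expected subsidy unchanged and raises the necessary risk by a factor of order $\sqrt n$.

Our equilibrium notion is weaker than the dominant strategies that Fang et al. (2004) obtain when each agent bets once. Honesty is the unique best reply to honesty, but we have not excluded other equilibria. A coalition is equivalent to one agent holding the pooled signal, so its best reply is to report that signal honestly. This leaves the forecast intact, although it can raise the subsidy.

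Losses in our markets are unbounded, as they are in the original betting market. Proposition 2.4 gives the least possible variance in large symmetric populations. It remains open which schedules can be paid when losses are capped by a deposit, or when agents are risk averse.

Lemma 2.2 uses the independence of errors given the observed outcome. Correlated sources, or a noisy observation of $X$, would need a different test. Finally, with several unknowns and quadratic loss, no false-name-proof market is efficient. Proposition 2.1 turns the search for the best smooth alternative into an optimization over monotone, split-proof schedules, which we leave unsolved.

## References

[1] A. Agarwal, M. Dahleh and T. Sarkar. 2019. A Marketplace for Data: An Algorithmic Solution. Proc. ACM EC'19.

[2] D. Bergemann and J. Välimäki. 2002. Information Acquisition and Efficient Mechanism Design. Econometrica 70(3).

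[3] F. A. D. Burnat and B. I. Davidson. 2026. Quotient Semivalues for False-Name-Resistant Data Attribution. arXiv:2605.07663.

[4] L. F. O. Chamon and A. Ribeiro. 2017. Approximate Supermodularity Bounds for Experimental Design. Proc. NIPS.

[5] Y. Chen, S. Dimitrov, R. Sami, D. Reeves, D. Pennock, R. Hanson, L. Fortnow and R. Gonen. 2010. Gaming Prediction Markets: Equilibrium Strategies with a Market Maker. Algorithmica 58(4).

[6] F. Fang, M. Stinchcombe and A. Whinston. 2004. "Putting Your Money Where Your Mouth Is" – Information Elicitation Mechanism Design When Agents Privately Know Their Quality of Information. Submitted to the Workshop in Information Systems and Economics.

[7] F. Fang, M. Stinchcombe and A. Whinston. 2007. "Putting Your Money Where Your Mouth Is" – A Betting Platform for Better Prediction. Review of Network Economics 6(2).

[8] R. Frongillo, Y. Chen and I. Kash. 2015. Elicitation for Aggregation. Proc. AAAI. arXiv:1410.0375.

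[9] J. Green and J.-J. Laffont. 1977. Characterization of Satisfactory Mechanisms for the Revelation of Preferences for Public Goods. Econometrica 45(2).

[10] D. Han, M. Wooldridge, A. Rogers, O. Ohrimenko and S. Tschiatschek. 2020. Replication-Robust Payoff-Allocation for Machine Learning Data Markets. arXiv:2006.14583.

[11] R. Hanson. 2003. Combinatorial Information Market Design. Information Systems Frontiers 5(1).

[12] W. Hoeffding. 1948. A Class of Statistics with Asymptotically Normal Distribution. Annals of Mathematical Statistics 19(3).

[13] Y. Hu, M. J. Wainwright and S. Bates. 2026. Buying Data of Unknown Quality: Statistical Information Procurement Auctions. arXiv:2604.08821.

[14] N. Lambert, J. Langford, J. Wortman Vaughan, Y. Chen, D. Reeves, Y. Shoham and D. Pennock. 2015. An Axiomatic Characterization of Wagering Mechanisms. Journal of Economic Theory 156.

[15] B. Mazorra and N. Della Penna. 2023. The Cost of Sybils, Credible Commitments, and False-Name Proof Mechanisms. arXiv:2301.12813.

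[16] J. A. Mirrlees. 1999. The Theory of Moral Hazard and Unobservable Behaviour: Part I. Review of Economic Studies 66(1).

[17] L. S. Shapley. 1953. A Value for n-Person Games. Contributions to the Theory of Games II. Princeton University Press.

[18] R. H. L. Sim, J. Fan, X. Tian, X. Xu, P. Jaillet and B. K. H. Low. 2026. Incentivizing Truthfulness and Collaborative Fairness in Bayesian Learning. arXiv:2605.11889.

[19] M. Yokoo, Y. Sakurai and S. Matsubara. 2004. The Effect of False-Name Bids in Combinatorial Auctions: New Fraud in Internet Auctions. Games and Economic Behavior 46(1).
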